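\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{Zero-Bias Over-the-Air Federated Learning\\ beyond the Weakest Device}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over-the-air (OTA) federated learning (FL) aggregates local gradients through the superposition of wireless signals. When path losses differ, prior pre-scaler designs remove the model bias by equalizing the participation of all $N$ devices, which ties the noise variance to the weakest one. Yet, zero bias only requires the weighted gradients to cancel at the optimum. We determine how much this freedom is worth when devices are placed independently of their data. If the local gradients span $r$ dimensions, the best zero-bias design has an expected noise variance no larger than that set by the weakest of $r+1$ devices, for all data and all $N>r$. A lower bound matches this guarantee within a factor $1+1/r$, and is the exact worst case as $N\to\infty$. For Gaussian data with $r/N\to\delta$, we also derive the exact limit of the optimal bias-variance trade-off. In this model, zero bias asymptotically costs no extra noise if and only if $r=o(N)$. Under log-normal shadowing, the gain over the existing zero-bias design grows without bound.
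\end{abstract}

\section{Introduction}
Wireless devices increasingly hold data that are too large or too sensitive to be collected in one place. In FL, $N$ such devices cooperate with a parameter server (PS) to find
\begin{equation}
\w^*=\arg\min_{\w\in\mathbb R^d}F(\w)\triangleq\frac1N\sum_{m\in[N]}f_m(\w),\tag{P}\label{P}
\end{equation}
where $f_m$ is the objective of device $m$. Gradient methods for \eqref{P} need only a sum of local gradients in each round. OTA computation delivers this sum in one simultaneous transmission \cite{Yang,Zhu}. However, aligning the signals under an energy budget forces strong devices down to the level of weak ones, which amplifies the receiver noise. Scheduling \cite{Zhu} and threshold-based power control \cite{Cao} reduce the noise at the price of a bias.

Ul Abrar and Michelusi \cite{AM} analyzed this trade-off for unequal average path losses and identified two pre-scaler designs. Their \emph{minimum noise variance} solution is biased, and its noise is set by the average channel amplitude. Their \emph{zero-bias} solution gives all devices the same participation level, and its noise is set by the smallest amplitude. The extensions \cite{AM2,AM3} optimize a convergence bound between these extremes, with the data entering only through scalar constants. More recently, \cite{Xiang} removed the bias with a different algorithm, in which devices accumulate unsent updates. Its analysis requires a positive lower bound on the transmission probability of every device.

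In \cite{AM}, zero bias is said to require uniform participation unless the objectives are identical. This is correct for a design that must serve all objectives at once. For given objectives, however, there may be many zero-bias designs, since strong devices can stand in for a weak one whose gradient is a combination of theirs. This leaves open how far the zero-bias solution of \cite{AM} is from the best one.

In this paper, we answer this question for devices placed at random, as in the experiments of \cite{AM}. Let $r$ be the dimension spanned by the local gradients at $\w^*$. Our first result concerns the worst data. The weakest of $N$ devices can always be replaced by the weakest of $r+1$. In large networks, the exact worst case is the smallest among $r$ random amplitudes and the mean amplitude. Our second result concerns Gaussian data. It gives the least bias attainable by any pre-scalers at each noise level, and hence the level at which the bias becomes exactly zero. The lower bounds hold even for a designer who knows all the objectives. Under label skew, the guarantee of the first result is attained from label histograms alone.

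Several of our ingredients come from other areas. Choosing weights to match known moments is classical in survey calibration \cite{DS}. In FL without a wireless channel, weights have been used to match label marginals \cite{Zec} and to suppress independent client distortions \cite{Kuruzov}. Carath\'eodory's theorem and random convex hulls underlie positive-weight quadrature \cite{HOL,HLO,Hayakawa}, where the points are random and the weights range over a simplex. In our first result the points are arbitrary and each weight has a random cap. Its proof also uses well-conditioned $\ell_1$ bases, as in coreset constructions \cite{Dasgupta}. Our second result is a phase transition of the kind known for randomly projected cubes \cite{DT}, and we derive it with Gordon's comparison method in the form of \cite{TOH}. To our knowledge, neither result has appeared before.

\textit{Notation}: We write $[N]=\{1,\dots,N\}$ and $u_+=\max\{u,0\}$. The all-ones vector is $\one$, the Euclidean norm is $\|\cdot\|$, and $\ind\{\cdot\}$ is an indicator. The point of $[l,h]$ nearest to $u$ is $\clip(u;l,h)$, and $\sd(X)$ is the standard deviation of $X$.

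\section{System Model and over-the-air FL}
We adopt the model of \cite{AM}. In round $t$, the PS broadcasts $\w_t$, forms a gradient estimate $\hat\g_t$ from the uplink signal, and sets $\w_{t+1}=\w_t-\eta\hat\g_t$.

\subsection{Pre-scaled transmission over a fading channel}
Device $m$ has channel $h_{m,t}\sim\mathcal{CN}(0,\Lambda_m)$ and pre-scaler $\gamma_m\ge0$. Let $E_s$ be the energy budget per sample, and let the system constant $G_{\max}$ be the largest gradient norm that the transmitters are designed for. The device sends $\gamma_m\nabla f_m(\w_t)/h_{m,t}$ if $|h_{m,t}|\ge\gamma_mG_{\max}/\sqrt{dE_s}$, and is silent otherwise. With $\chi_{m,t}$ indicating transmission, the PS computes
\begin{equation}
\hat\g_t=\frac1\alpha\Big(\sum_{m\in[N]}\chi_{m,t}\gamma_m\nabla f_m(\w_t)+\mathbf n_t\Big),
\end{equation}
where $\mathbf n_t\sim\mathcal{CN}(\mathbf 0,N_0\mathbf I)$. The mean gain of device $m$ is $x_m=\gamma_m\exp(-\gamma_m^2G_{\max}^2/(d\Lambda_mE_s))$, and the post-scaler is $\alpha=\sum_mx_m$. As $\gamma_m$ increases from $0$ to $\tilde\gamma_m=\sqrt{d\Lambda_mE_s/(2G_{\max}^2)}$, the gain $x_m$ increases from $0$ to its maximum
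\begin{equation}
a_m=\sqrt{\frac{d\Lambda_mE_s}{2eG_{\max}^2}},
\end{equation}
which we call the \emph{amplitude} of the device. We therefore identify a \emph{design} with a nonzero vector $\x$ satisfying $\mathbf 0\le\x\le\ba$, realized with $\gamma_m\le\tilde\gamma_m$.

\subsection{Zero-Bias Over-the-Air-FL}
The participation levels of a design are $p_m=x_m/\alpha$. On average, the updates descend $\tilde F=\sum_mp_mf_m$, whose minimizer we denote by $\tilde\w$. The analysis in \cite{AM} splits the error into a transient, the model bias $\|\tilde\w-\w^*\|$, and a term governed by
\begin{equation}
\underbrace{\sum_{m\in[N]}p_m^2G_{\max}^2\Big(\frac{\gamma_m}{x_m}-1\Big)}_{\text{transmission variance}}+\underbrace{\frac{dN_0}{\alpha^2}}_{\text{noise variance}},\label{var}
\end{equation}
where devices with $x_m=0$ contribute nothing. Like the two solutions of \cite{AM}, we take the noise variance as the design criterion. These solutions are $\x=\ba$ and $\x=(\min_ma_m)\one$. We call the latter the \emph{uniform} design.

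Let $\G$ be the matrix with columns $\g_m=\nabla f_m(\w^*)$, so that $\G\one=\mathbf 0$. For strongly convex objectives, $\tilde\w=\w^*$ holds exactly when $\G\x=\mathbf 0$. The largest post-scaler compatible with zero bias is thus
\begin{equation}
\alpha^\circ(\ba)=\max\{\one^T\x:\ \G\x=\mathbf 0,\ \mathbf 0\le\x\le\ba\}.\tag{P1}\label{P1}
\end{equation}
It lies between $N\min_ma_m$ and $\sum_ma_m$. By linear programming duality,
\begin{equation}
\alpha^\circ(\ba)=\min_{\bl\in\mathbb R^d}\sum_{m\in[N]}a_m(1+\bl^T\g_m)_+.\label{dual}
\end{equation}

\section{Performance Limits and pre-scaler design}
In this section, we locate $\alpha^\circ$ between these two values and then discuss how to attain it. We use the following assumptions:\\
\textbf{Assumption 1}. Each $f_m$ is smooth and $\mu$-strongly convex.\\
\textbf{Assumption 2}. The vectors $\g_1,\dots,\g_N$ lie in a subspace of dimension $r$, where $1\le r\le d$.\\
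\textbf{Assumption 3}. The amplitudes are independent of the objectives. They are i.i.d.\ copies of a positive, non-constant variable $a$ with $\bar a\triangleq\E[a]<\infty$ and $\E[a^{-2}]<\infty$.

Assumption 2 always holds with $r=d$. Under label skew with $C$ classes, it holds with $r=C-1$ however large the model is (Sec.~\ref{design}). Assumption 3 describes a deployment that is drawn once and stays fixed during training. It covers the cell used in \cite{AM}, with or without log-normal shadowing.

\subsection{Main Results}
We first consider the worst data. Define
\[
U_{N,r}=\sup\ \E\big[(N/\alpha^\circ)^2\big],
\]
where the supremum is over objectives satisfying Assumptions 1-2 and the expectation is over the deployment. Then $dN_0U_{N,r}/N^2$ is the worst-case expected noise variance of the best zero-bias design. Define also
\begin{align*}
V_k&=\E\big[\min\{a_1,\dots,a_k\}^{-2}\big],\\
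V_r^*&=\E\big[\min\{\bar a,a_1,\dots,a_r\}^{-2}\big].
\end{align*}
On this scale, the uniform design has noise variance $V_N$.

\begin{theorem}\label{thm1}
Under Assumptions 1-3, for every $N\ge r+1$,
\begin{equation}
V_r^*\le U_{N,r}\le V_{r+1}\le\Big(1+\frac1r\Big)V_r^*.\label{sandwich}
\end{equation}
Both bounds on $U_{N,r}$ are sharp, in that
\begin{equation}
U_{r+1,r}=V_{r+1}\quad\text{and}\quad\lim_{N\to\infty}U_{N,r}=V_r^*.\label{sharp}
\end{equation}
\end{theorem}
The proof is given in Appendix~\ref{appA}.

The upper bound does not depend on $N$ or on the sizes of the gradients. If amplitudes can be arbitrarily small, as under log-normal shadowing, then $V_N\to\infty$ and the gain over the uniform design is unbounded. The lower bound comes from $r$ devices with unique data, while all remaining devices share one objective. Each of the $r$ devices must be heard individually, and the rest act as one device of amplitude close to $\bar a$. By \eqref{sharp}, no data are asymptotically worse. The independence in Assumption 3 is needed: if one of these $r$ devices is always the weakest, the uniform design is optimal.

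We next consider typical data, for which we characterize the biased designs as well. In the \emph{Gaussian model},
\begin{equation}
f_m(\w)=\frac\mu2\|\w-\bt_m\|^2,\label{quad}
\end{equation}
where the first $r$ coordinates of all $\bt_m$ are i.i.d.\ $\mathcal N(0,\kappa^2/(\mu^2r))$ and the others are zero. Thus $\kappa>0$ plays the role of the heterogeneity constant of \cite{AM}. Here $r$ may exceed $N$. Let $b_N(s)$ be the smallest model bias among all designs with $\alpha\ge Ns$.

Let $a_-$ be the essential infimum of $a$, and let $Z\sim\mathcal N(0,1)$ be independent of $a$. For $\delta>0$ and $s\in(a_-,\bar a)$, define
\begin{equation}
B_\delta(s)=\frac1s\min_X\Big\{\underbrace{\sd(X)}_{\text{imbalance}}-\underbrace{\E[XZ]/\sqrt\delta}_{\text{cancellation}}\Big\},\label{B}
\end{equation}
where $X=X(a,Z)$ ranges over square-integrable variables with $0\le X\le a$ and $\E[X]=s$. Finally, let
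\[
s^*(\delta)=\sup\big(\{a_-\}\cup\{s:B_\delta(s)<0\}\big).
\]

\begin{theorem}\label{thm2}
Consider the Gaussian model under Assumption 3, with $N\to\infty$ and $r/N\to\delta\in(0,\infty)$. For every $s\in(a_-,\bar a)$,
\begin{equation}
\frac{\mu\sqrt N}{\kappa}\,b_N(s)\to\big(B_\delta(s)\big)_+,\qquad\frac{\alpha^\circ}{N}\to s^*(\delta),\label{lim}
\end{equation}
in probability. The function $B_\delta$ is strictly increasing, and:
\begin{enumerate}
\item $s^*(\delta)<\bar a$ for all $\delta>0$, and $s^*(\delta)\to\bar a$ as $\delta\to0$;
\item $s^*(\delta)=a_-$ for all $\delta\ge1$;
\item if $\PP(a=a_-)=0$, then $s^*(\delta)>a_-$ for all $\delta<1$.
\end{enumerate}
\end{theorem}
The proof is given in Appendix~\ref{appB}.

Adding rows to $\G$ can only decrease $\alpha^\circ$. Hence, by 1), the best zero-bias design asymptotically matches the minimum noise variance solution if and only if $r=o(N)$. By 3), the weakest device stops being the bottleneck as soon as $N$ exceeds $r$ by any constant factor. Since $\alpha^\circ$ depends on $\G$ only through its null space, its limit is the same for every Gaussian covariance of rank $r$.

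Theorem~\ref{thm2} also measures how far designs based on path losses and fixed constants, such as those in \cite{AM,AM2}, are from optimal. A design independent of $\{\bt_m\}$ has mean squared bias $(\kappa/\mu)^2\sum_m(p_m-1/N)^2$. For $\alpha=Ns$, this is minimized by $x_m=\min\{a_m,\ell\}$, a threshold rule as in \cite{Cao}. On the scale of \eqref{lim}, its root mean square bias tends to $B_\infty(s)=\sd(\min\{a,\ell\})/s$, where $\E[\min\{a,\ell\}]=s$. We show in Appendix~\ref{appB} that $B_\delta<B_\infty$ for every $\delta$, and that
\begin{equation}
B_\delta(s)\ge(1-\delta^{-1/2})B_\infty(s)\quad\text{for }\delta\ge1.\label{obl}
\end{equation}
So knowledge of the data always helps, but it helps little when the heterogeneity is spread evenly over $r\gg N$ dimensions.

\subsection{Zero-bias pre-scalers design}\label{design}
A vertex solution of \eqref{P1} has at most $r$ coordinates strictly between their bounds. All other devices use the minimum noise variance pre-scaler $\tilde\gamma_m$ or are switched off. By complementary slackness, a device is off when $1+\bl^T\g_m<0$, with $\bl$ optimal in \eqref{dual}.

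Since $\gamma_m/x_m\le\sqrt e$, with equality at $x_m=a_m$, the whole of \eqref{var} is at most $(\sum_ma_m/\alpha^\circ)^2$ times its value for $\x=\ba$. When this ratio tends to one, the bias is removed with asymptotically no increase in either variance term. Relative to the uniform design, however, the transmission variance can increase.

Problem \eqref{P1} involves the unknown $\w^*$. We give two ways to avoid this.\\
1) \underline{Label-based solution}: Suppose $f_m=\sum_{c\in[C]}\pi_{m,c}\phi_c$, where $\boldsymbol\pi_m$ is the label histogram of device $m$ and $\phi_c$ is the population loss on class $c$. Let $\bar{\boldsymbol\pi}$ be the average histogram, and solve \eqref{P1} with the columns $\boldsymbol\pi_m-\bar{\boldsymbol\pi}$ in place of $\g_m$. The resulting fixed design gives $\tilde F=F$ identically, even without convexity. These columns sum to zero and span at most $C-1$ dimensions. The upper bounds of Theorem~\ref{thm1} use nothing else, so they apply with $r=C-1$. With finite samples, $\tilde F$ is an unbiased estimate of the population objective, although it need not equal the empirical $F$.\\
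2) \underline{Gradient-based solution}: For general objectives, let $\G(\w)$ have columns $\nabla f_m(\w)-\nabla F(\w)$, and solve \eqref{P1} with $\G(\w_t)$ in round $t$. Then $\hat\g_t$ is an unbiased estimate of $\nabla F(\w_t)$, and the post-scaler is never below that of the uniform design.

\begin{proposition}\label{prop}
If $\G(\w)$ has constant rank near $\w^*$, the post-scaler of the gradient-based solution tends to $\alpha^\circ$ whenever $\w_t\to\w^*$.
\end{proposition}
The proof is given in Appendix~\ref{appC}. If the rank is at most $r$, multiplication by a common $r\times d$ Gaussian matrix almost surely preserves the null space of $\G(\w_t)$. It then suffices for each device to report $r$ numbers per round. We treat these reports and the histograms as exact, and do not model their cost.

\section{Numerical Results}
In this section, we evaluate our formulas for the cell of \cite{AM}. All values follow from explicit integrals, and no training experiment is involved. Devices are uniform in a disc and the path loss exponent is $2.2$. We extend the power law to the center and normalize the edge amplitude to one, so that $\PP(a>u)=u^{-20/11}$ for $u\ge1$. Then $\bar a=20/9$, and
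\[
V_k=\frac{k}{k+1.1},\qquad V_r^*=\frac{r+1.1\,(0.2025)^{1+r/1.1}}{r+1.1}.
\]
As $N\to\infty$, the normalized noise variance tends to $1$ for the uniform design and to $\bar a^{-2}=0.2025$ for the minimum noise variance solution. The gap is $6.9$ dB. Table~\ref{tab} shows how much of it a zero-bias design recovers on the worst data.

\begin{table}[t]
\centering
\caption{Worst-case noise variance at zero bias}\label{tab}
\begin{tabular}{cccc}
\hline
$r$ & $V_r^*$ & $V_{r+1}$ & Gain over uniform, $N\to\infty$\\
\hline
1 & 0.501 & 0.645 & 3.0 dB\\
3 & 0.732 & 0.784 & 1.4 dB\\
9 & 0.891 & 0.901 & 0.5 dB\\
\hline
\end{tabular}
\end{table}

The experiment in \cite{AM} has ten devices and ten labels, one per device. This is the case $N=r+1$ of Theorem~\ref{thm1}. If the ten gradients are affinely independent, the uniform design used there is optimal among zero-bias designs. Suppose instead that each label is held by $n$ devices. The label-based solution then has $\alpha/N$ equal to the smallest of the ten per-label average amplitudes. This tends to $\bar a$ as $n$ grows, so the full $6.9$ dB is recovered at zero bias.

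For the Gaussian model, take $X=\min\{a,10\}\ind\{Z>z_0\}$ in \eqref{B}, with $\PP(Z>z_0)=0.9$. Then $\E[X]\approx1.833$, $\sd(X)^2\approx2.688$ and $\E[XZ]\approx0.3574$, so the objective is negative for $\delta\le0.047$. Hence $s^*(0.047)\ge1.83$. With $22$ devices per dimension of heterogeneity, zero bias asymptotically recovers at least $5.2$ dB.

\section{Conclusion}
In this paper, we have studied how far zero-bias pre-scalers for OTA-FL can be improved under wireless heterogeneity. With random placement, the worst-case noise variance is governed by the dimension of the data heterogeneity rather than by the number of devices. For Gaussian data, we obtained the exact limiting bias-variance trade-off and its zero-bias phase. Our lower bounds concern pre-scaler designs, and do not cover schemes that change the transmitted messages, such as \cite{Xiang}. For finite $N>r+1$, we have determined $U_{N,r}$ only within a factor $1+1/r$. Whether the example in Appendix~\ref{appA} is extremal for every $N$ remains open.

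\appendices
\section{Proof of Theorem \ref{thm1}}\label{appA}
\textit{Lower bound.} Take the objectives \eqref{quad}, with $\bt_m$ the $m$-th unit vector for $m\le r$ and $\bt_m=\mathbf 0$ otherwise. Assumptions 1-2 hold, and $\tilde\w-\w^*=\sum_{m\le r}(p_m-1/N)\bt_m$. Zero bias thus means $x_m=\alpha/N$ for $m\le r$, with the other devices supplying the remaining $(N-r)\alpha/N$. Hence
\[
\frac{\alpha^\circ}{N}=\min\Big\{a_1,\dots,a_r,\frac1{N-r}\sum_{m>r}a_m\Big\}.
\]
For $N=r+1$, this gives $U_{r+1,r}\ge V_{r+1}$. For general $N$, the map $u\mapsto\min\{a_1,\dots,a_r,u\}^{-2}$ is convex on $u>0$. Jensen's inequality, conditional on $a_1,\dots,a_r$, gives $U_{N,r}\ge V_r^*$.

\textit{Upper bound.} We split uniform participation into small groups, each of which is unbiased on its own.

\begin{lemma}\label{lem1}
Let $\{\mathbf u_i\}_{i\in I}$ be finitely many vectors in an $r$-dimensional space, and let $\boldsymbol\omega$ be a probability vector with $\sum_i\omega_i\mathbf u_i=\mathbf 0$. There are nonempty sets $S_j\subseteq I$ with $|S_j|\le r+1$ and a probability vector $(\zeta_j)$ such that:
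\begin{enumerate}
\item $\sum_{j:\,i\in S_j}\zeta_j\ge\omega_i$ for every $i$;
\item for every $\mathbf c\ge\mathbf 0$, some $\y$ satisfies $0\le y_i\le\omega_ic_i$, $\sum_iy_i\mathbf u_i=\mathbf 0$ and $\sum_iy_i=\sum_j\zeta_j\min_{i\in S_j}c_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
The polytope $\{\mathbf q\ge\mathbf 0:\sum_iq_i=1,\ \sum_iq_i\mathbf u_i=\mathbf 0\}$ contains $\boldsymbol\omega$ and is defined by at most $r+1$ independent equations. Each vertex $\mathbf q_j$ therefore has a support $S_j$ of size at most $r+1$. Write $\boldsymbol\omega=\sum_j\zeta_j\mathbf q_j$. Part 1) follows from $q_{j,i}\le1$. For part 2), take $\y=\sum_j\zeta_j(\min_{i\in S_j}c_i)\mathbf q_j$. Since $q_{j,i}>0$ only if $i\in S_j$, we have $y_i\le c_i\sum_j\zeta_jq_{j,i}=c_i\omega_i$.
\end{proof}

Apply the lemma with $\mathbf u_m=\g_m$, $\omega_m=1/N$ and $\mathbf c=\ba$. Then $N\y$ is feasible in \eqref{P1}, and convexity of $u^{-2}$ gives
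\begin{equation}
(N/\alpha^\circ)^2\le\sum_j\zeta_j\max_{m\in S_j}a_m^{-2}.\label{point}
\end{equation}
The $S_j$ and $\zeta_j$ do not depend on $\ba$. Taking expectations yields $U_{N,r}\le V_{r+1}$.

The maximum of $r+1$ positive numbers survives at least $r$ of the $r+1$ ways of deleting one of them. Therefore $rV_{r+1}\le(r+1)V_r\le(r+1)V_r^*$. This proves \eqref{sandwich} and the first part of \eqref{sharp}.

\textit{The limit.} We first show that, for any data, all but a few amplitudes can be replaced by their mean.

\begin{lemma}\label{lem2}
Suppose $a$ has variance $\sigma^2<\infty$, and let $\tau>0$. There are a set $H\subseteq[N]$ with $|H|\le(r+1)/\tau$, not depending on $\ba$, and a random variable $\Delta\ge0$ with $\E[\Delta]\le(r+1)\sigma\sqrt{2\tau}$, such that
\[
\alpha^\circ(\ba)\ge\Big(1-\frac{2\Delta}{\min_m\hat a_m}\Big)\alpha^\circ(\hat\ba).
\]
Here $\hat a_m=a_m$ for $m\in H$, and $\hat a_m=\bar a$ otherwise.
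\end{lemma}
\begin{proof}
Let $\mathcal W\subseteq\mathbb R^N$ be spanned by $\one$ and the rows of $\G$. Its dimension $k$ is at most $r+1$. By Auerbach's lemma, $\mathcal W$ has a basis $\mathbf b_1,\dots,\mathbf b_k$ with $\|\mathbf b_i\|_1=1$ such that every $\mathbf v(\y)=\sum_iy_i\mathbf b_i$ satisfies $\max_i|y_i|\le\|\mathbf v(\y)\|_1$. Let $H$ consist of those $m$ with $|b_{i,m}|>\tau$ for some $i$, so that $|H|\le k/\tau$. Define
\[
\Delta=\max_{\y\in[-1,1]^k}\sum_{m\notin H}(\bar a-a_m)\big(v_m(\y)\big)_+\ge0.
\]
Let $\ba'$ be an independent copy of $\ba$, and set $\xi_m=a'_m-a_m$. By Jensen's inequality, replacing $\bar a-a_m$ by $\xi_m$ does not decrease $\E[\Delta]$.

The contraction principle \cite[Thm.~11.6]{BLM} states that $\E\sup_{\mathbf u}\sum_m\epsilon_m\varphi(u_m)\le\E\sup_{\mathbf u}\sum_m\epsilon_mu_m$. Here $\mathbf u$ ranges over any bounded set, the $\epsilon_m$ are independent uniform signs, and $\varphi$ is $1$-Lipschitz with $\varphi(0)=0$. Since the $\xi_m$ are independent and symmetric, we may apply it conditionally on $\{|\xi_m|\}$, with $u_m=|\xi_m|v_m(\y)$ and $\varphi(u)=u_+$. We obtain
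\[
\E[\Delta]\le\sum_{i\in[k]}\E\Big|\sum_{m\notin H}\xi_mb_{i,m}\Big|\le k\sqrt{2\sigma^2\tau},
\]
where the last step uses $\sum_{m\notin H}b_{i,m}^2\le\tau$.

Now fix $\bl$ and let $\mathbf v=\one+\G^T\bl\in\mathcal W$. Its entries sum to $N>0$, so $\|\mathbf v\|_1\le2\sum_m(v_m)_+$. By homogeneity,
\begin{align*}
\sum_ma_m(v_m)_+&\ge\sum_m\hat a_m(v_m)_+-\Delta\|\mathbf v\|_1\\
&\ge\Big(1-\frac{2\Delta}{\min_m\hat a_m}\Big)\sum_m\hat a_m(v_m)_+.
\end{align*}
If the factor in parentheses is negative, the claim is trivial. Otherwise, minimize over $\bl$ and use \eqref{dual}.
\end{proof}

Assume first that $a$ is bounded. Fix $\varepsilon\in(0,1)$, apply Lemma~\ref{lem2} with $\tau=N^{-1/2}$, and let $\mathcal B=\{2\Delta>\varepsilon\min_m\hat a_m\}$. Fix $M>0$ and let $N$ be so large that $M\sqrt\tau<\bar a$. A union bound over $H$ and Markov's inequality give
\begin{align*}
\PP(\mathcal B)&\le\frac{r+1}{\tau}\PP(a\le M\sqrt\tau)+\PP(2\Delta>\varepsilon M\sqrt\tau)\\
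&\le(r+1)\Big(M^2\E\big[a^{-2}\ind\{a\le M\sqrt\tau\}\big]+\frac{2\sqrt2\sigma}{\varepsilon M}\Big).
\end{align*}
Letting $N\to\infty$ and then $M\to\infty$ shows that $\PP(\mathcal B)\to0$, uniformly over the objectives. By \eqref{point} and the integrability of $a^{-2}$,
\begin{equation}
\E\big[(N/\alpha^\circ)^2\ind\{\mathcal B\}\big]\le(r+1)\max_m\E\big[a_m^{-2}\ind\{\mathcal B\}\big]\to0,\label{bad}
\end{equation}
again uniformly. Outside $\mathcal B$, we have $\alpha^\circ(\ba)\ge(1-\varepsilon)\alpha^\circ(\hat\ba)$.

To bound $\alpha^\circ(\hat\ba)$, note that $|H|\le(r+1)\sqrt N<N$ for large $N$. Merge the devices outside $H$ into one node $0$. Let $\mathbf u_0$ be the average of their $\g_m$, and put $\omega_0=1-|H|/N$ and $c_0=\bar a$. For $m\in H$, keep $\mathbf u_m=\g_m$, $\omega_m=1/N$ and $c_m=a_m$. Take $\y$ from Lemma~\ref{lem1}, and set $x_m=Ny_m$ on $H$ and $x_m=y_0/\omega_0$ elsewhere. This vector is feasible in \eqref{P1} for $\hat\ba$, and its sum is $N\sum_iy_i$. Hence
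\[
\big(N/\alpha^\circ(\hat\ba)\big)^2\le\sum_j\zeta_j\max_{i\in S_j}c_i^{-2}.
\]
A set $S_j$ containing node $0$ has at most $r$ other members, so its maximum has expectation at most $V_r^*$. By part 1) of Lemma~\ref{lem1}, the remaining sets have total weight at most $1-\omega_0\le(r+1)/\sqrt N$. Each of their maxima has expectation at most $V_{r+1}$. Together with \eqref{bad}, this gives $\limsup_NU_{N,r}\le(1-\varepsilon)^{-2}V_r^*$, and we let $\varepsilon\to0$.

If $a$ is unbounded, replace each $a_m$ by $\min\{a_m,K\}$, which can only decrease $\alpha^\circ$. The value of $V_r^*$ for the truncated law tends to the original one as $K\to\infty$, by dominated convergence. This completes the proof.

\section{Proof of Theorem \ref{thm2}}\label{appB}
\textit{Gaussian comparison.} Fix $s\in(a_-,\bar a)$. Scaling a design down does not change its bias, so we may require $\alpha=Ns$. The set
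\[
\mathcal Y=\{\x-s\one:\ \mathbf 0\le\x\le\ba,\ \one^T\x=Ns\}
\]
is convex and compact. Almost surely it is nonempty for all large $N$, and we work on the event that it is nonempty. Since $\tilde\w-\w^*=\sum_m(p_m-1/N)\bt_m$,
\begin{equation}
b_N(s)=\frac{\kappa\,\Phi}{\mu\sqrt r\,Ns},\qquad\Phi=\min_{\y\in\mathcal Y}\max_{\|\bl\|\le1}\bl^T\mathbf A\y,\label{Phi}
\end{equation}
where $\mathbf A$ is an $r\times N$ standard Gaussian matrix independent of $\ba$.

Let $\mathbf u\in\mathbb R^r$ and $\mathbf z\in\mathbb R^N$ be independent standard Gaussian vectors, also independent of $\ba$. Define $\Psi$ as $\Phi$, with $\bl^T\mathbf A\y$ replaced by $\|\y\|\mathbf u^T\bl-\|\bl\|\mathbf z^T\y$. For convex compact constraint sets, the convex Gaussian min-max theorem \cite[Thm.~3]{TOH} states that, for all real $v$,
\begin{equation}
\PP(\Phi<v)\le2\PP(\Psi\le v),\quad\PP(\Phi>v)\le2\PP(\Psi\ge v).\label{cgmt}
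\end{equation}
We apply it conditionally on $\ba$ and then average. Maximizing over $\bl$ gives $\Psi/N=\big(J_N(\|\mathbf u\|/\sqrt N)\big)_+$, where
\[
J_N(\rho)=\min_{\y\in\mathcal Y}\Big\{\rho\frac{\|\y\|}{\sqrt N}-\frac{\mathbf z^T\y}{N}\Big\}.
\]

\textit{Limit of $J_N$.} Call $Y=X-s$ feasible if $X$ is feasible in \eqref{B}. We claim that, for each $\rho>0$, almost surely
\begin{equation}
J_N(\rho)\to J(\rho)\triangleq\min_Y\big\{\rho\sqrt{\E[Y^2]}-\E[ZY]\big\}.\label{J}
\end{equation}
We use the following fact twice. Suppose finite convex functions on an open interval converge, on a dense subset, to a finite convex function that tends to $+\infty$ at both ends. Then the convergence is locally uniform \cite[Thm.~10.8]{Rock}, and hence the infima converge.

By the arithmetic-geometric mean inequality, $J_N(\rho)=\inf_{c>0}\{\rho^2c/2+Q_N(c)\}$, with
\[
Q_N(c)=\min_{\y\in\mathcal Y}\frac1N\sum_m\Big(\frac{y_m^2}{2c}-z_my_m\Big).
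\]
The same identity holds for $J$, with $Q(c)=\inf_Y\E[Y^2/(2c)-ZY]$. Both $Q_N$ and $Q$ are convex, because $y^2/c$ is jointly convex. Dualizing the constraint $\one^T\y=0$ gives $Q_N(c)=\sup_\nu\frac1N\sum_mq_{c,\nu}(a_m,z_m)$, where
\[
q_{c,\nu}(a,z)=\min_{-s\le y\le a-s}\Big\{\frac{y^2}{2c}-(z+\nu)y\Big\}.
\]
The minimizer is $\clip(c(z+\nu);-s,a-s)$, and $|q_{c,\nu}|$ is bounded by a quadratic in $z$. By the strong law of large numbers, the averages converge to $\E[q_{c,\nu}(a,Z)]$ for all rational $c>0$ and $\nu$.

This limit is concave in $\nu$. Its derivative is $-\E[\clip(c(Z+\nu);-s,a-s)]$, which decreases continuously from $s>0$ to $s-\bar a<0$. By the fact above, applied to the negated functions, the suprema over $\nu$ converge. At a maximizing $\nu$, the variable
\begin{equation}
Y_c=\clip(c(Z+\nu);-s,a-s)\label{Yc}
\end{equation}
has mean zero and is thus feasible. Every feasible $Y$ satisfies $\E[Y^2/(2c)-ZY]\ge\E[q_{c,\nu}(a,Z)]$, with equality exactly when $Y=Y_c$ almost surely. Hence $Q_N(c)\to Q(c)$ for rational $c$, and for every $c>0$ the unique minimizer in $Q(c)$ is $Y_c$.

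Every feasible $Y$ also satisfies
\begin{equation}
\E[Y^2]\ge\E[(s-a)_+^2]>0,\quad\E[ZY]\le\E[aZ_+]\le\bar a.\label{coer}
\end{equation}
So $\rho^2c/2+Q(c)\to\infty$ as $c\to0$ and as $c\to\infty$. A second use of the fact proves \eqref{J}, and the minimum there is attained. Moreover, any minimizer $Y$ in \eqref{J} equals $Y_c$ for $c=\sqrt{\E[Y^2]}/\rho$. As $Z$ is unbounded, \eqref{Yc} shows that every minimizer $X$ in \eqref{B} satisfies
\begin{equation}
\PP(X=a)>0\quad\text{and}\quad\PP(X=0)>0.\label{touch}
\end{equation}

\textit{Limit of the bias.} The function $J_N$ is nondecreasing, while $J$ is finite and concave, hence continuous, on $(0,\infty)$. Since $\|\mathbf u\|/\sqrt N\to\sqrt\delta$, we have in probability
\[
J_N(\|\mathbf u\|/\sqrt N)\to J(\sqrt\delta)=s\sqrt\delta\,B_\delta(s).
\]
By \eqref{cgmt}, $\Phi/N$ converges in probability to the positive part of this value. With \eqref{Phi}, this proves the first limit in \eqref{lim}.

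\textit{Properties of $B_\delta$.} Let $s<s'$, and let $X'$ attain $B_\delta(s')$. Then $X=(s/s')X'$ is feasible for $s$, and its objective divided by $s$ equals $B_\delta(s')$. Since $X<a$, it is not optimal by \eqref{touch}. Thus $B_\delta(s)<B_\delta(s')$.

For 1), every feasible $X$ and every $M>0$ satisfy
\[
\E[XZ]=\E[(X-a)Z]\le M(\bar a-s)+\bar a\,\E\big[|Z|\ind\{|Z|>M\}\big].
\]
The right side can be made arbitrarily small as $s\to\bar a$, while $\sd(X)$ stays bounded away from zero by \eqref{coer}. Hence $B_\delta>0$ near $\bar a$, and $s^*(\delta)<\bar a$. Conversely, fix $s\in(a_-,\bar a)$ and choose finite $K$ and $z_0$ such that $X=\min\{a,K\}\ind\{Z>z_0\}$ has mean $s$. Then $\E[XZ]>0$, so $B_\delta(s)<0$ for all small $\delta$.

For 2), the Cauchy--Schwarz inequality gives $\E[XZ]\le\sd(X)$, so $B_\delta\ge0$ when $\delta\ge1$.

For 3), choose $M$ so that $T=\clip(Z;-M,M)$ has correlation greater than $\sqrt\delta$ with $Z$. Let $X=\min\{a,a_-+\varepsilon(M+T)\}$. Since $a>a_-$ almost surely, $(X-a_-)/\varepsilon\to M+T$ boundedly as $\varepsilon\to0$. For small $\varepsilon$, therefore, $s=\E[X]$ lies in $(a_-,\bar a)$ and $\E[XZ]>\sqrt\delta\sd(X)$. Hence $B_\delta(s)<0$.

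\textit{Limit of the post-scaler.} We have $\alpha^\circ\ge Ns$ exactly when $\Phi=0$. If $a_-<s<s^*(\delta)$, then $B_\delta(s)<0$, so $\PP(\Psi>0)\to0$. Letting $v\downarrow0$ in \eqref{cgmt} gives $\PP(\Phi>0)\le2\PP(\Psi>0)\to0$. If $s^*(\delta)<s<\bar a$, strict monotonicity gives $B_\delta(s)>0$, so $\PP(\Phi=0)\to0$. Since $\alpha^\circ/N\ge a_-$ almost surely and $s^*(\delta)<\bar a$, the second limit in \eqref{lim} follows. This proves the theorem.

\textit{Comparison with $B_\infty$.} The variable $\min\{a,\ell\}$ minimizes $(X-\ell)^2$ pointwise, so it minimizes $\sd(X)$ among feasible $X$. Together with $\E[XZ]\le\sd(X)$, this gives \eqref{obl}. It is also uncorrelated with $Z$ and never zero. By \eqref{touch}, it is not optimal in \eqref{B}, and so $B_\delta(s)<B_\infty(s)$.

\section{Proof of Proposition \ref{prop}}\label{appC}
The matrix $\G(\w)$ is continuous and $\G(\w^*)=\G$. Every limit point of feasible vectors is therefore feasible in \eqref{P1}, so the upper limit of the post-scalers is at most $\alpha^\circ$.

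For the lower limit, let $\x^\circ$ solve \eqref{P1} and fix $\varepsilon\in(0,1)$. The vector $\x_\varepsilon=(1-\varepsilon)\x^\circ+\frac\varepsilon2(\min_ma_m)\one$ satisfies $\G\x_\varepsilon=\mathbf 0$ and $\mathbf 0<\x_\varepsilon<\ba$. Under constant rank, the orthogonal projector $\mathbf P(\w)$ onto the null space of $\G(\w)$ is continuous. Hence $\mathbf P(\w_t)\x_\varepsilon$ tends to $\x_\varepsilon$ and is eventually feasible in round $t$. The lower limit is thus at least $(1-\varepsilon)\alpha^\circ$ for every $\varepsilon$.

\begin{thebibliography}{99}
\bibitem{Yang} K. Yang, T. Jiang, Y. Shi, and Z. Ding, ``Federated learning via over-the-air computation,'' \emph{IEEE Trans. Wireless Commun.}, vol. 19, no. 3, 2020.
\bibitem{Zhu} G. Zhu, Y. Wang, and K. Huang, ``Broadband analog aggregation for low-latency federated edge learning,'' \emph{IEEE Trans. Wireless Commun.}, vol. 19, no. 1, 2020.
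\bibitem{Cao} X. Cao, G. Zhu, J. Xu, and K. Huang, ``Optimized power control for over-the-air computation in fading channels,'' \emph{IEEE Trans. Wireless Commun.}, vol. 19, no. 11, 2020.
\bibitem{AM} M. F. Ul Abrar and N. Michelusi, ``Biased over-the-air federated learning under wireless heterogeneity,'' arXiv:2403.19849, 2024.
\bibitem{AM2} M. F. Ul Abrar and N. Michelusi, ``Biased federated learning under wireless heterogeneity,'' arXiv:2503.06078, 2025.
\bibitem{AM3} M. F. Ul Abrar and N. Michelusi, ``Non-convex over-the-air heterogeneous federated learning: A bias-variance trade-off,'' arXiv:2510.26722, 2025.
\bibitem{Xiang} M. Xiang, N. Michelusi, Y. C. Eldar, and L. Su, ``Over-the-air federated learning in heterogeneous mobile wireless networks,'' arXiv:2609.32832, 2026.
\bibitem{DS} J.-C. Deville and C.-E. S\"arndal, ``Calibration estimators in survey sampling,'' \emph{J. Amer. Statist. Assoc.}, vol. 87, 1992.
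\bibitem{Zec} E. Listo Zec, A. Breitholtz, and F. D. Johansson, ``Overcoming label shift in targeted federated learning,'' arXiv:2411.03799, 2024.
\bibitem{Kuruzov} I. Kuruzov, D. Vishovan, K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov, ``Asking the crowd the right question: Bias-cancelling weights for federated learning,'' arXiv:2610.04671, 2026.
\bibitem{HOL} S. Hayakawa, H. Oberhauser, and T. Lyons, ``Positively weighted kernel quadrature via subsampling,'' arXiv:2107.09597, 2021.
\bibitem{HLO} S. Hayakawa, T. Lyons, and H. Oberhauser, ``Estimating the probability that a given vector is in the convex hull of a random sample,'' \emph{Probab. Theory Related Fields}, vol. 185, 2023.
\bibitem{Hayakawa} S. Hayakawa, ``Convex-geometric error bounds for positive-weight kernel quadrature,'' arXiv:2605.05705, 2026.
\bibitem{Dasgupta} A. Dasgupta, P. Drineas, B. Harb, R. Kumar, and M. W. Mahoney, ``Sampling algorithms and coresets for $\ell_p$ regression,'' \emph{SIAM J. Comput.}, vol. 38, no. 5, 2009.
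\bibitem{DT} D. L. Donoho and J. Tanner, ``Counting the faces of randomly-projected hypercubes and orthants, with applications,'' \emph{Discrete Comput. Geom.}, vol. 43, 2010.
\bibitem{TOH} C. Thrampoulidis, S. Oymak, and B. Hassibi, ``Regularized linear regression: A precise analysis of the estimation error,'' in \emph{Proc. Conf. Learning Theory}, 2015.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
\bibitem{Rock} R. T. Rockafellar, \emph{Convex Analysis}. Princeton Univ. Press, 1970.
\end{thebibliography}

\end{document}
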